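# SHARP THRESHOLDS FOR FITTING REDUCED RANK SPATIAL MODELS FROM CENTERED BINS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- The robust binned covariance matrix of Jelsema, Paul and McKean does not change when the responses in a bin are permuted or shifted by a constant. We determine how many bins $M$ any procedure with these two invariances can use. The setting is a fixed bisquare basis in the plane, a constant mean, i.i.d. errors, and $n$ sites drawn uniformly within $M\to\infty$ equal square bins. Below a threshold, the sufficient statistic for the latent covariance can be recovered. Above it, the field cannot even be detected. For smooth error densities, including the contaminated normal, the threshold is $n^{1/2}$, and below it the tolerable fraction of adversarial outliers has order $1/M$. For exponential errors of known scale the threshold is $n^{6/7}$. For gamma errors of known scale and shape $\alpha\ge1$ we find the threshold exponent, which changes form at $\alpha=5/4$, $2$ and $4$.

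**Key-Words:**

- *fixed rank kriging; binning; lower bounds; non-regular models; contaminated data.*

## 1. INTRODUCTION

Fixed Rank Kriging (Cressie and Johannesson [3]) makes spatial prediction feasible for large $n$ by expanding the field in $r\ll n$ basis functions. We write the model as
$$Z(\mathbf s)=\mu+f(\mathbf s)+e(\mathbf s),\qquad f=f_\eta=\sum_{j=1}^r\eta_jS_j,\qquad \eta\sim N(0,\mathbf V), \tag{1.1}$$
where the errors are i.i.d. and independent of $\eta$. The method of moments divides the domain into $M$ bins, estimates an $M\times M$ matrix, and fits $\mathbf V$ to it. To resist outliers and skewness, Jelsema *et al.* [7] proposed the matrix with entries
$$\mathrm{MAD}^2(\mathbf D_m),\qquad \tfrac14\big[\mathrm{MAD}^2(\mathbf D_m\oplus\mathbf D_{m'})-\mathrm{MAD}^2(\mathbf D_m\ominus\mathbf D_{m'})\big], \tag{1.2}$$
followed by an $L_1$ fit. Here $\mathbf D_m$ holds the residuals in bin $m$, and $\oplus,\ominus$ form all pairwise sums and differences. Their consistency theorem keeps $M$ fixed and assumes that dependence within a bin dies out. They place no upper limit on $M$, and they suggest more efficient fitting norms as a route to improvement.

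The matrix (1.2) is unchanged if the values in any bin are permuted or shifted by a constant. Let $\mathcal C_n$, the *centered bins*, record for each bin its sites and, separately, its ordered responses minus their mean. In model (1.1), the whole parameter estimation procedure of [7] is a function of $\mathcal C_n$. So is every variant with another scale estimator or fitting norm. We find the number of bins at which $\mathcal C_n$ stops being informative, and we construct estimators that succeed below it.

Stein [12] studied limitations of low rank models themselves, whereas we take the model as correct. The closest work concerns lost correspondences: broken samples (Bai and Hsing [1], Jiao *et al.* [8]), uncoupled regression (Rigollet and Weed [11]) and permutation mixtures (Han and Niles-Weed [4]). Our problem also has one unknown shift per bin, as in Neyman and Scott [10]. For smooth errors, the fourth-power law behind our threshold is familiar from mixture models (Chen [2]). For gamma errors, the change in location estimation at shape $2$ is classical (Ibragimov and Has'minskii [6]). To our knowledge, the interaction of the unknown shifts with the edge of the density has not been determined before, and the resulting exponents are new.

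Section 2 constructs the estimators and Section 3 states the results. Section 4 applies them to the two error laws simulated in [7], and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. ESTIMATION AND FITTING FROM CENTERED BINS

Divide $[0,1]^2$ into squares $B_1,\dots,B_M$ of side $h=M^{-1/2}$, each holding $k=n/M$ sites. Let $v_m$ be the variance of $f$ at a uniform point of $B_m$. If $f$ is continuously differentiable, then $v_m/h^2=|\nabla f|^2/12+o(1)$ on $B_m$, uniformly in $m$. We estimate $v_m/h^2$, up to a constant common to all bins, by a statistic $T_m$, and then fit $\eta$ to the squared gradient.

### 2.1. Estimation stage

Write $Z_1,\dots,Z_k$ for the responses in bin $m$.

*Unknown error law.* Let $U_m$ be the average of $\exp\{-(Z_i-Z_j)^2/2\}$ over the pairs in the bin. Let $\hat a$ be the average of $\{1-(Z_i-Z_j)^2\}\exp\{-(Z_i-Z_j)^2/2\}$ over all within-bin pairs of all bins. Set
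$$T_m=-U_m/(\hat ah^2). \tag{2.1}$$
This measures spread through the modulus of the characteristic function, as in Markatou *et al.* [9].

For gamma errors with unit scale and shape $\alpha\in[1,4)\setminus\{5/4,2\}$, put
$$\lambda=k^{1/\min(\alpha,2)},\qquad \gamma=\min(4,4\alpha-1),\qquad I=Mk\lambda^{-\alpha}(\lambda h)^\gamma. \tag{2.2}$$
If $\lambda h>1/\log M$, first thin each bin at random to the largest size for which $\lambda h\le1/\log M$. In the next two statistics, $k$, $\lambda$ and $I$ refer to the thinned bins.

*Gamma errors, $2<\alpha<4$.* Let $\bar Z_{(i)}$ be the mean of the bin without $Z_i$, and let $E_0$ denote expectation when $f=0$. Set
$$R_m=\sum_i\exp\{-\lambda(Z_i-\bar Z_{(i)})\},\qquad T_m=\frac{2}{(\lambda h)^2}\Big(\frac{R_m}{E_0R_m}-1\Big). \tag{2.3}$$

*Gamma errors, $1\le\alpha<2$.* Let $\xi=c_0\lambda$ for a small constant $c_0=c_0(\alpha)$. Fix a smooth probability density $\nu$ supported in $[1,2]$, and define
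$$a_j(\Omega)=\int\frac{(\Omega u)^j\,\nu(u)\,du}{\{(1+\xi)^2+\Omega^2u^2\}^{\alpha}},\qquad K_\Omega(z)=\frac{\int\cos(\Omega uz)\nu(u)\,du}{a_0(\Omega)},\qquad d(\Omega)=\frac{a_2(\Omega)}{a_0(\Omega)}.$$
Take $\Omega=\lambda$ if $\alpha>5/4$, and $\Omega=\max(\lambda,I^{-1/2}/h)$ otherwise. Let $k_1=\lfloor k/2\rfloor$, $Z_*=\min_{i>k_1}Z_i$ and $e_*=\min_{i>k_1}e_i$. Let $T_m$ be the average, over all orderings of the bin, of
$$\frac{\sum_{i\ne j\le k_1}\exp\{-\xi(Z_i+Z_j-2Z_*)\}\,(K_\Omega-K_{3\Omega})(Z_i-Z_j)}{k_1(k_1-1)\,\{d(3\Omega)-d(\Omega)\}\,h^2\,E\exp(2\xi e_*)}. \tag{2.4}$$

### 2.2. Fitting stage

Let $\psi$ be the vector of the functions $\nabla S_i\cdot\nabla S_j$, each centered to have integral zero over the unit square. Put
$$\Psi(\theta)=\frac1{12}\int\psi\,|\nabla f_\theta|^2,\qquad \hat\Psi=\sum_mT_m\int_{B_m}\psi ,$$
and let $\hat\eta$ be a measurable minimizer of $|\Psi(\theta)-\hat\Psi|$.

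## 3. ASYMPTOTIC PROPERTIES

Call a density $g=\exp\ell$ *regular* if it is positive and $C^2$ on $\mathbb R$ and
$$A(g)=\int(\ell'^4+\ell''^2)\,g<\infty .$$
We also allow the support $(0,\infty)$, provided that $g^{1/2}$ is $C^1$ on $\mathbb R$. Finite normal mixtures, $t$ densities and gamma densities with $\alpha>4$ are regular. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

The first result needs no assumption on the design or the basis.

**Theorem 3.1.** *Fix any sites, any bins and any function $f$. Let bin $m$ contain $k_m$ sites, over which $f$ has range at most $\omega_m$. Let $P_f$ be the law of $\mathcal C_n$.*

*(a) If the error density $g$ is regular, then $H^2(P_f,P_0)\le CA(g)\sum_mk_m\omega_m^4$, where $C$ is absolute.*

*(b) If $g$ is regular, there is a randomized alteration of the responses, depending on $f$, after which $\mathcal C_n$ has law exactly $P_0$. It changes on average at most $CA(g)^{1/2}\sum_mk_m\omega_m^2$ responses.*

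*(c) Let the errors be gamma with unit scale and shape $\alpha\in[1,4)\setminus\{5/4,2\}$. Put $\lambda_m=k_m^{1/\min(\alpha,2)}$. If every $\lambda_m\omega_m\le1/2$, then*
$$H^2(P_f,P_0)\le C_\alpha\sum_mk_m\lambda_m^{-\alpha}(\lambda_m\omega_m)^{\gamma}.$$

For the thresholds we make two assumptions.

1. The bins are the squares of Section 2, with $M\to\infty$. Each holds $k=n/M\ge2$ sites, drawn uniformly and independently of everything else.
2. The basis is fixed, with $S_j(\mathbf s)=(1-|\mathbf s-\mathbf c_j|^2/\rho_j^2)_+^2$. The open discs $\{S_j>0\}$ cover $[0,1]^2$, and their boundary circles are distinct and meet $(0,1)^2$. The matrix $\mathbf V$ is fixed and positive definite.

A single realization depends on $\mathbf V$ only through $\eta$, and $\eta\eta'$ is sufficient for $\mathbf V$. Recovering $\eta\eta'$ is therefore the most that can be asked. We say that *recovery holds* if a possibly randomized function of $\mathcal C_n$ converges in probability to $\eta\eta'$ for every $\mathbf V$.

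At the other extreme, $\mathcal C_n$ is *uninformative* if, for every $\mathbf V$, the total variation distance between its law and its law when $f=0$ tends to zero. No test based on $\mathcal C_n$ then has asymptotic power above its size.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold.*

*(a) Let the error law be fixed but arbitrary and unknown, and let an adversary replace up to $\varepsilon_nn$ responses. If $M(n^{-1/2}+\varepsilon_n)\to0$, then recovery holds, by $\hat\eta\hat\eta'$ computed from (2.1).*

*(b) If $g$ is regular and $M/\sqrt n\to\infty$, then $\mathcal C_n$ is uninformative. The same holds when $\mu$ is replaced by $\mathbf x(\mathbf s)'\beta$ and $\mathcal C_n$ is formed from least squares residuals. For this extension we assume that the covariates are fixed, linearly independent Lipschitz functions, that the errors have mean zero and finite variance, and that $g>0$ on $\mathbb R$ with $\ell''$ bounded.*

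*(c) If $g$ is regular and $M\varepsilon_n\to\infty$, an adversary who knows $\eta$ can make $\mathcal C_n$ uninformative by replacing at most $\varepsilon_nn$ responses.*

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, and let the errors be gamma with known scale and known shape $\alpha\ge1$. Define*
$$\kappa(\alpha)=\begin{cases}\dfrac{8\alpha-2}{4\alpha^2+5\alpha-2}, & 1\le\alpha\le5/4,\\[2mm] \dfrac{4}{4+\alpha}, & 5/4\le\alpha\le2,\\[2mm] \dfrac{6-\alpha}{8-\alpha}, & 2\le\alpha\le4,\\[2mm] 1/2, & \alpha\ge4.\end{cases}$$
*For $\alpha\notin\{5/4,2,4\}$, recovery holds if $M/n^{\kappa(\alpha)}\to0$, and $\mathcal C_n$ is uninformative if $M/n^{\kappa(\alpha)}\to\infty$. At the three remaining shapes, these conclusions hold for $M\le n^{\kappa(\alpha)-c}$ and $M\ge n^{\kappa(\alpha)+c}$ respectively, for any $c>0$.*

Informally, the lower endpoint of a bin can be located to within $1/\lambda$. About $k\lambda^{-\alpha}$ responses lie that close to it, and each contributes information $(\lambda h)^4$. When $\alpha<5/4$, a cusp in the density of the gap between the two lowest responses contributes the larger amount $(\lambda h)^{4\alpha-1}$. Summing over the bins gives $I$ in (2.2).

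## 4. APPLICATION TO THE MAD-BASED ESTIMATOR

### 4.1. Contaminated normal errors

A mixture of two centered normal laws satisfies every error condition in Theorem 3.2(b). Hence, under Assumptions 1 and 2 with $M\gg\sqrt n$, the estimate of $\mathbf V$ in [7] has asymptotically the same law whether or not there is a spatial field. This covers their least squares detrending, $L_1$ fit and eigenvalue adjustment. No other scale estimator or fitting norm can avoid it.

Parts (a) and (c) also limit the attainable robustness. The MAD in a bin stays bounded until half of that bin is corrupted. Yet corrupting any fraction of the data of larger order than $1/M$ removes all information about $\mathbf V$.

### 4.2. Exponential errors

Here $\kappa(1)=6/7$. With a constant mean and no contamination, the statistic (2.4) succeeds for every $M\to\infty$ with $M\ll n^{6/7}$. No variant of (1.2) succeeds for $M\gg n^{6/7}$. The statistic (2.4) relies on the lowest responses in each bin, and we do not claim that the MAD reaches either threshold.

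## 5. CONCLUSIONS AND DISCUSSION

Centered bins see the field only through its variation inside each bin. Shrinking the bins to make them homogeneous therefore removes the signal, and Theorems 3.2 and 3.3 locate the point at which it disappears.

Binning alone does not cause this loss. With finite error variance, regressing the bin means on the bin-averaged basis and an intercept estimates $\eta$ consistently whenever Assumptions 1 and 2 hold. A robust method intended for many bins should therefore retain a location estimate from each bin.

Our results concern parameter estimation. The kriging step reuses the full data, so they do not contradict the predictive gains reported in [7]. The upper bounds require a fixed basis, and we have not studied the critical case $M\asymp n^{\kappa}$.

## A. APPENDIX – Proofs of Theorems 3.1–3.3

We use the following standard facts. The distance $H$ dominates total variation and does not increase under Markov kernels. Its square is jointly convex, is subadditive over products, and is at most the $\chi^2$ divergence.

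After a uniform random permutation and a shift, the responses in a bin have the law of $\mathbf e+\Delta$. Here $\Delta$ is an independent uniform permutation of the values of $f$ at the sites, centered to sum to zero. The centered bin is a function of this vector modulo $\mathbf 1=(1,\dots,1)$. Since the bins are independent, it suffices to prove Theorem 3.1 for one bin.

### Part 1 of the Proof: Theorem 3.1(a) and (b)

Let $G=g^{\otimes B}$, $A=A(g)$ and $a\in\mathbb R^B$. Then
$$\|\partial_a^2G^{1/2}\|_2^2+\|\partial_aG^{1/4}\|_4^4\le CA|a|^4. \tag{A.1}$$
Indeed, by Plancherel's theorem the first term is $E(\sum a_iY_i)^4$, for i.i.d. symmetric $Y_i$ with $EY_i^4=\|(g^{1/2})''\|_2^2\le CA$. The second term is $4^{-4}E\{\sum a_i\ell'(e_i)\}^4$, and $E\ell'(e_i)=0$.

Let $\delta\in\mathbb R^B$ be a bounded mean-zero random vector, independent of $\mathbf e\sim G$. Let $F$ be measurable and 1-Lipschitz for the Hamming distance. We claim that
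$$H^2(\mathbf e+\delta,\mathbf e)\le CA\,E|\delta|^4,\qquad |EF(\mathbf e+\delta)-EF(\mathbf e)|\le C\sqrt{AB}\,E|\delta|^2. \tag{A.2}$$

For the first bound, put $u=G^{1/4}(x-\delta)$ and let $\tilde u$ be an independent copy. The density of $\mathbf e+\delta$ is $Eu^4$. Taylor's formula and (A.1) give $\|Eu^2-G^{1/2}\|_2\le C\sqrt A\,E|\delta|^2$. Since $\operatorname{Var}(u^2)=\frac12E(u-\tilde u)^2(u+\tilde u)^2$, the Cauchy–Schwarz inequality gives
$$0\le(Eu^4)^{1/2}-Eu^2\le\frac{\operatorname{Var}(u^2)}{(Eu^4)^{1/2}}\le2\{E(u-\tilde u)^4\}^{1/2}.$$
By (A.1), the square of the right side has integral at most $CA\,E|\delta|^4$.

For the second bound, note that
$$\partial_a^2G=G^{1/2}\{2\partial_a^2G^{1/2}+8(\partial_aG^{1/4})^2\}$$
integrates to zero. By the Efron–Stein inequality, $F$ has variance at most $B$ under any product law. Cauchy–Schwarz and (A.1) thus bound the second derivative of $s\mapsto EF(\mathbf e+sa)$ by $C\sqrt{AB}\,|a|^2$. Taylor's formula completes the proof of (A.2).

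Now let $\Delta$ be a uniform permutation of $k$ numbers with mean $\bar a$ and range at most $\omega$. Bisect $\{1,\dots,k\}$ repeatedly into nearly equal halves, reaching singletons after $\lceil\log_2k\rceil$ levels. Let $\mathcal F_l$ record which numbers are assigned to each block of level $l$, and put $\Delta^{(l)}=E(\Delta\mid\mathcal F_l)$. This martingale runs from $\bar a\mathbf 1$ to $\Delta$.

Given $\mathcal F_l$, the next increment has mean zero and is independent across the at most $2^l$ blocks. Its restriction $\delta$ to one block satisfies $|\delta|^2=Y_1^2/j_1+Y_2^2/j_2$. Here $j_i$ is the size of a half, and $Y_i$ is a centered sum of $j_i$ draws without replacement. Hoeffding's inequality [5] states that $P(|Y_i|>x)\le2\exp\{-2x^2/(j_i\omega^2)\}$. Hence $E(|\delta|^4\mid\mathcal F_l)\le C\omega^4$.

By (A.2), we get $H^2(\mathbf e+\Delta^{(l+1)},\mathbf e+\Delta^{(l)})\le C2^lA\omega^4$. Summing the square roots over $l$ gives
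$$H^2(\mathbf e+\Delta,\ \mathbf e+\bar a\mathbf 1)\le CAk\omega^4, \tag{A.3}$$
which proves (a).

Next apply the second bound in (A.2) to one block at a time. The sum of $\sqrt B$ over all bisected blocks is at most $\sum_l2^l(2k/2^l)^{1/2}\le Ck$. Therefore
$$|EF(\mathbf e+\Delta)-EF(\mathbf e+\bar a\mathbf 1)|\le C\sqrt A\,k\omega^2 .$$
For a lower semicontinuous metric on a Polish space, the supremum of this difference over 1-Lipschitz $F$ equals the least expected distance in a coupling (Villani [13], Theorem 1.14). Applying such a coupling to the randomly permuted responses proves (b). □

### Part 2 of the Proof: Theorem 3.1(c)

Constants in this part depend only on $\alpha$. Multiply the responses by $\lambda$, and write $\omega=\lambda\omega_m\le1/2$. The error density becomes $\lambda^{-\alpha}y^{\alpha-1}e^{-y/\lambda}/\Gamma(\alpha)$.

Independently label each error of size $y$ as *bulk* with probability $(1-e^{-y})^4$, and as *edge* otherwise. The edge probability $p$ satisfies $p\le4\lambda^{-\alpha}\le4/k$ and $1-p\ge c$. Let $g_0$ and $g_1$ be the densities of edge and bulk errors. With $b=1+1/\lambda\in(1,2]$, we have for $y>0$
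$$g_0(y)\asymp y^{\alpha-1}e^{-by},\qquad |g_0^{(i)}(y)|\le C(1+1/y)^ig_0(y)\quad(i=1,2). \tag{A.4}$$

**The bulk.** Put $\ell=\log g_1$. Then
$$\ell'(y)=\frac{\alpha-1}y-\frac1\lambda+\frac4{e^y-1},$$
so $|\ell'|\le C/y+1/\lambda$ and $|\ell''|\le C/y^2$. Since $g_1(y)\le C\lambda^{-\alpha}y^{\alpha-1}e^{-y/\lambda}\min(1,y^4)$, with $\alpha<4$ and $\alpha\neq2$,
$$\int(y^{-2}+\lambda^{-2})g_1\le C/k,\qquad \int(y^{-4}+\lambda^{-4})g_1\le C\lambda^{-\alpha}\le C/k. \tag{A.5}$$
Thus $g_1$ is regular and $A(g_1)\le C\lambda^{-\alpha}$.

Let $Q=g_1^{\otimes N}$ with $N\le k$, and let $Q^{(i)}$ be its $i$th derivative in the direction $\mathbf 1$. With $0/0=0$, we claim that
$$\int\frac{Q^{(i)}(z)^2}{Q(z+\tau\mathbf 1)}\,dz\le C\qquad(i=0,1,2;\ 0\le\tau\le3). \tag{A.6}$$
Put $L(y)=g_1(y)/g_1(y+\tau)$ for $y>0$. As $g_1(y)e^{y/\lambda}$ is increasing, $L\le e^3$. The bound on $\ell'$ then gives
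$$|L-1|\le C\min(1,1/y+1/\lambda)\le C\{1/(y+\tau)+1/\lambda\}.$$
By (A.5),
$$1\le m_\tau:=\int Lg_1=1+\int_0^\tau g_1+\int_0^\infty\{L(y)-1\}^2g_1(y+\tau)\,dy\le1+C/k .$$
Under the density $Lg_1/m_\tau$, the means of $\ell'^2$, $\ell'^4$, $|\ell''|$ and $\ell''^2$ are $O(1/k)$. So is the mean of $\ell'$, because $\int\ell'Lg_1=\int\ell'(L-1)g_1$.

The integral in (A.6) is $m_\tau^N$ times the second moment of $1$, $\sum\ell'(z_j)$ or $\{\sum\ell'(z_j)\}^2+\sum\ell''(z_j)$, under $N$ independent draws from this density. These moments are bounded, which proves (A.6).

**Reduction to the edge.** Condition on the labels, with $J$ edge errors and $N=k-J$ bulk errors. Given the edge coordinates of $\Delta$, its bulk coordinates are uniformly permuted. By (A.3), replacing them by their average costs at most $Ck\lambda^{-\alpha}\omega^4$ in $H^2$.

The new vector, still called $\Delta$, has mean zero, has range at most $\omega$, and is constant on the bulk. If $J=0$, it is zero. Suppose that $J\ge1$.

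Write the edge and bulk coordinates as $x=w+t\mathbf 1$ and $z=\zeta+t\mathbf 1$, where $t=\min_jx_j$. Then $w$ lies on one of the $J$ faces of the positive orthant, and $(w,\zeta)$ represents the sample modulo $\mathbf 1$. With $G_0=g_0^{\otimes J}$, its densities without and with the perturbation are
$$q=\int G_0(w+t\mathbf 1)\,Q(\zeta+t\mathbf 1)\,dt,\qquad \tilde q=E\int G_0(w+t\mathbf 1-\Delta_x)\,Q(\zeta+t\mathbf 1-\Delta_z)\,dt .$$
On the face $w_j=0$, substitute $t+\Delta_j$ for $t$. This replaces $\Delta$ by $\Delta-\Delta_j\mathbf 1$, which has mean zero, entries bounded by $\omega$, and $j$th entry zero. The factor $g_0(t)$ of the lowest point is now unperturbed, and only $t>0$ contributes.

Let $y$ be the second smallest coordinate of $w$ and put $\sigma=t+y+\omega$. If $J=1$, put $y=\sigma=\infty$. We claim that
$$|\tilde q-q|\le C^J\omega^2\int_0^\infty(1+\sigma^{-2})\prod_j\{(x_j+\omega)^{\alpha-1}e^{-bx_j}\}\;Q^*(\zeta+t\mathbf 1)\,dt. \tag{A.7}$$
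Here $Q^*(z)$ is an average of $\sum_{i\le2}|Q^{(i)}(z+s\mathbf 1)|$ over a distribution of $s\in[-\omega,\omega]$ that does not depend on $\zeta$.

If $t+y\ge2\omega$, every perturbed edge argument stays at least $\sigma/3$. Expand the integrand to second order in the perturbation, with integral remainder. The linear term has mean zero, and (A.4) bounds the remainder as claimed. If $t+y<2\omega$, bound the two integrands separately by (A.4) and use $1\le9\omega^2/\sigma^2$. This proves (A.7).

**The denominator.** For every $t>0$, (A.4) gives
$$q(w,\zeta)\ge c^Je^{-b\sum x_j}\int_1^2Q(\zeta+(t+\tau)\mathbf 1)\,d\tau .$$
For $|s|\le\omega$ we have $\tau-s\in[0,3]$. Jensen's inequality and (A.6) therefore yield
$$\int\frac{Q^*(\zeta+t\mathbf 1)^2}{q(w,\zeta)}\,d\zeta\le C^Je^{b\sum x_j}.$$

Put $\alpha'=\min(\alpha,11/8)$, and apply Minkowski's inequality to (A.7). When $\sigma<1$, bound each of the two lowest factors $(x_j+\omega)^{\alpha-1}$ by $\sigma^{\alpha'-1}$. Absorb all other polynomial factors into the exponential. The result is
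$$\Big(\int\frac{(\tilde q-q)^2}{q}\,d\zeta\Big)^{1/2}\le C^J\omega^2\int_0^\infty(1+\sigma^{2\alpha'-4})\,e^{-\sum x_j/4}\,dt\le C^J\omega^2\{1+(y+\omega)^{2\alpha'-3}\}\,e^{-\sum w_j/4}.$$
Square this and integrate over $w$, summing over the choices of the two lowest indices. Since $\alpha\ne5/4$,
$$\chi^2(\tilde q,q)\le C^J\omega^4(1+\omega^{4\alpha'-5})\le C^J\omega^\gamma .$$

Finally, average over the labels. Since $kp\le4$,
$$E[C^J;J\ge1]\le\sum_{j\ge1}\frac{(Ckp)^j}{j!}\le C'k\lambda^{-\alpha}.$$
Together with the bulk cost, this gives $H^2\le Ck\lambda^{-\alpha}\omega^\gamma$. □

### Part 3 of the Proof: the lower bounds in Theorems 3.2 and 3.3

Condition on $\eta$ and the sites, so that $\omega_m\le C(\eta)h$. Conditional convergence in total variation suffices, by dominated convergence.

Theorem 3.1(a) gives $H^2=O(n/M^2)$. This proves the first claim of Theorem 3.2(b), and the lower bound in Theorem 3.3 for $\alpha>4$.

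The alteration in Theorem 3.1(b) changes $O(n/M)$ responses on average. If $M\varepsilon_n\to\infty$, Markov's inequality shows that it is within budget with probability tending to one. The adversary applies it on that event, which proves Theorem 3.2(c).

For $\alpha\in[1,4)\setminus\{5/4,2\}$, substituting $k=n/M$ in (2.2) gives
$$I=\frac{n^{\gamma/\alpha}}{M^{\gamma/\alpha+\gamma/2-1}}\quad(\alpha<2),\qquad I=\frac{n^{(6-\alpha)/2}}{M^{(8-\alpha)/2}}\quad(\alpha>2).$$
In both cases $I$ is a positive power of $n^{\kappa(\alpha)}/M$. If $I\to0$, then $\lambda h\to0$. For $\alpha<2$ this follows from $I=M(\lambda h)^\gamma$, and for $\alpha>2$ from $(\lambda h)^2=n/M^2$ and $\kappa>1/2$. Theorem 3.1(c) now gives $H^2=O(I)\to0$.

It remains to treat least squares residuals. Let $\mathbf X$ be the design matrix, and form $\mathbf X_c$ by subtracting from each row the covariates at the center of its bin. Put $\mathbf W=\mathbf X_c(\mathbf X'\mathbf X)^{-1}\mathbf X'$. Since $\mathbf X'\mathbf X/n$ has a nonsingular limit, $\mathbf W$ has bounded rank and norm $O_p(h)$.

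Up to shifts of the bins, the residual vector is $(\mathbf I-\mathbf W)\mathbf f+(\mathbf I-\mathbf W)\mathbf e$. The first term has range $O_p(h)$ uniformly over the bins. Given the sites, the Kullback–Leibler divergence of $(\mathbf I-\mathbf W)\mathbf e$ from $\mathbf e$ is
$$-\log|\det(\mathbf I-\mathbf W)|+E\sum_i\{\ell(e_i)-\ell(e_i-(\mathbf W\mathbf e)_i)\}.$$
Because $\ell''$ is bounded and $E\,\ell'(e_i)e_j=-1_{\{i=j\}}$, this is at most
$$-\log|\det(\mathbf I-\mathbf W)|-\operatorname{tr}\mathbf W+C\|\mathbf W\|_F^2=O_p(h^2).$$
By Pinsker's inequality we may replace $(\mathbf I-\mathbf W)\mathbf e$ by $\mathbf e$, and Theorem 3.1(a) applies. □

### Part 4 of the Proof: the fitting stage

The circles cut the open square into finitely many cells. On each cell, $f_\theta$ is a polynomial of degree at most four. Its quartic part is $c(\theta)|\mathbf s|^4$, where $c(\theta)=\sum\theta_j\rho_j^{-4}$ is summed over the discs containing the cell.

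The Hessian of $S_j$ jumps across its own circle, and the circles are distinct. So if the Hessian of $f_\theta$ vanishes on every cell, then $\theta=0$.

By the choice of $\psi$, the equality $\Psi(\theta)=\Psi(\eta)$ implies that $|\nabla f_\theta|^2-|\nabla f_\eta|^2$ is constant. For $\eta=0$, this makes $f_\theta$ affine on each cell, so $\theta=0$. By homogeneity, $|\Psi(\theta)|\ge c|\theta|^2$.

We next show that, for almost every $\eta$, the equality forces $\theta=\pm\eta$. Since the discs cover the square, $c(\eta)\ne0$ on every cell for almost every $\eta$. Comparing terms of degree six on a cell gives $c(\theta)=\epsilon c(\eta)$ with $\epsilon=\pm1$.

Put $P=f_\theta-\epsilon f_\eta$, so that $\nabla P\cdot\nabla(f_\theta+\epsilon f_\eta)$ is constant. Suppose that $P$ has degree $j\ge1$ on the cell, with leading form $P_j$. By Euler's identity, this product has leading form $8\epsilon c(\eta)j|\mathbf s|^2P_j\ne0$, a contradiction. Hence $\nabla f_\theta=\epsilon\nabla f_\eta$ on the cell.

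On each arc shared by two cells, fix a point other than the centers $\mathbf c_j$. It lies in some open disc, so $\nabla f_\eta\ne0$ there for almost every $\eta$. The gradients are continuous, so adjacent cells have the same sign $\epsilon$. Any two cells are joined by a chain of adjacent cells. Thus $f_{\theta-\epsilon\eta}$ is constant and $\theta=\epsilon\eta$.

Fix such an $\eta$. We have $|\Psi(\hat\eta)-\Psi(\eta)|\le2|\hat\Psi-\Psi(\eta)|$. By compactness, $\hat\eta\hat\eta'\to\eta\eta'$ in probability whenever $\hat\Psi\to\Psi(\eta)$ in probability.

The weights $\int_{B_m}\psi$ are $O(1/M)$ and sum to zero. It therefore suffices that, given $\eta$, the $T_m$ be independent and satisfy, uniformly in $m$ and for some constants $b_n$,
$$ET_m=b_n+v_m/h^2+o(1),\qquad \operatorname{Var}T_m=o(M). \tag{A.8}$$

### Part 5 of the Proof: the estimation stage

We condition on $\eta$ only. By shift invariance we may write $Z_i=e_i+\delta_i$ in bin $m$. The $\delta_i$ are i.i.d. with mean zero and variance $v_m$, and $|\delta_i|\le Ch$.

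**The statistic (2.1).** Let $\varphi$ be the characteristic function of the errors and $\Phi$ the standard normal law. Put $A_j=\int u^j|\varphi(u)|^2\,d\Phi(u)$, and note that $A_2>0$. Then
$$EU_m=\int|\varphi(u)|^2\,E\cos\{u(\delta_1-\delta_2)\}\,d\Phi(u)=A_0-A_2v_m+O(h^4).$$
The kernel is bounded, so $\operatorname{Var}U_m\le C/k$. In the same way, $\hat a\to A_2$ in probability.

The variables $-U_m/(A_2h^2)$ have variance $O(M^3/n)$, so they satisfy (A.8) when $M/\sqrt n\to0$. Replacing one response changes one $U_m$ by at most $2/k$. Hence the adversary changes $\hat a\hat\Psi$ by $O(M\varepsilon_n)$ and $\hat a$ by $O(\varepsilon_n)$. This proves Theorem 3.2(a), and recovery in Theorem 3.3 for $\alpha\ge4$.

**Thinning.** Now let $\alpha\in[1,4)\setminus\{5/4,2\}$ and $M/n^{\kappa(\alpha)}\to0$, so that $I\to\infty$ before thinning. If thinning occurs, then afterwards $\lambda h\asymp1/\log M$ and $I\ge cM^{\min(1,2-\alpha/2)}/(\log M)^4$. We may thus assume that $k\to\infty$, $\lambda h\to0$ and $I\to\infty$. For $\operatorname{Re}z<1$, write
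$$\Lambda(z)=Ee^{zZ_1}=(1-z)^{-\alpha}Ee^{z\delta_1}.$$

**The statistic (2.3).** Put $l=\lambda/(k-1)$, and recall that $\lambda^2=k$. We have $ER_m=k\Lambda(-\lambda)\Lambda(l)^{k-1}$, so
$$\frac{ER_m}{E_0R_m}=1+\frac{\lambda^2v_m}2+o(\lambda^2h^2),\qquad E_0R_m\asymp k\lambda^{-\alpha}e^{\alpha\lambda}.$$
Since $k\lambda^{-\alpha}\le1$,
$$ER_m^2=k\Lambda(-2\lambda)\Lambda(2l)^{k-1}+k(k-1)\Lambda(l-\lambda)^2\Lambda(2l)^{k-2}\le Ck\lambda^{-\alpha}e^{2\alpha\lambda}.$$
Hence $\operatorname{Var}T_m\le C\lambda^\alpha/\{k(\lambda h)^4\}=CM/I$, and (A.8) holds.

**The statistic (2.4).** Averaging over orderings preserves the mean and does not increase the variance, so consider one ordering. Note that $\Omega\ge\lambda$ and $\Omega h\to0$.

The gamma tail satisfies $P(e_1>x)\le\exp\{-c\min(x^\alpha,x)\}$. Hence $P(\lambda e_*>y)\le e^{-cy/2}$ for $y\ge1$. Choose $c_0<\min(1,c/8)$. As $|Z_*-e_*|\le Ch$,
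$$Ee^{4\xi Z_*}\le C,\qquad Ee^{2\xi Z_*}=(1+o(1))\,Ee^{2\xi e_*},\qquad Ee^{2\xi e_*}\ge1 .$$
Moreover, $Z_*$ is independent of $Z_1,\dots,Z_{k_1}$. For $|u|\le6\Omega$,
$$Ee^{-\xi(Z_1+Z_2)}\cos\{u(Z_1-Z_2)\}=|\Lambda(-\xi+iu)|^2=\frac{1+v_m(\xi^2-u^2)+O(\Omega^3h^3)}{\{(1+\xi)^2+u^2\}^\alpha}.$$
With $K=K_\Omega-K_{3\Omega}$, it follows that
$$Ee^{-\xi(Z_1+Z_2)}K(Z_1-Z_2)=v_m\{d(3\Omega)-d(\Omega)\}+O(\Omega^3h^3).$$
Since $d(3\Omega)-d(\Omega)\ge5\Omega^2$, we obtain $ET_m=v_m/h^2+o(1)$.

For the variance, $a_0(\Omega)\asymp\Omega^{-2\alpha}$ and the smoothness of $\nu$ give
$$\int|K|\le C\Omega^{2\alpha-1},\qquad \int K^2\le C\Omega^{4\alpha-1}.$$
The density of $Z_1$, multiplied by $e^{-\xi z}$ or $e^{-2\xi z}$, has supremum $O(\lambda^{1-\alpha})$ and integral $O(\lambda^{-\alpha})$. Expand the square of the numerator of (2.4) according to whether two pairs share two, one or no indices. Using $k=\lambda^\alpha$, its expectation is at most
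$$C\{k^2\lambda^{1-2\alpha}\Omega^{4\alpha-1}+k^3\lambda^{2-3\alpha}\Omega^{4\alpha-2}+k^4\lambda^{2-4\alpha}\Omega^{4\alpha-2}\}\le C\lambda\Omega^{4\alpha-1}.$$
The denominator is at least $c\lambda^{2\alpha}\Omega^2h^2$. Therefore
$$\operatorname{Var}T_m\le C(\Omega h)^{4\alpha-5}(\lambda h)^{1-4\alpha}.$$
This equals $CM/I$ if $\alpha>5/4$, and is at most $CM/I^{1/2}$ if $\alpha<5/4$. Again (A.8) holds.

**The remaining shapes.** Adding independent gamma variables to the values in a centered bin, and then sorting and centering again, is a Markov kernel that raises $\alpha$. So recovery passes from larger shapes to smaller ones, and uninformativeness passes from smaller shapes to larger ones. Since $\kappa$ is continuous, the statements for $\alpha\in\{5/4,2,4\}$ follow from those for nearby shapes. □
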